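# State-Adaptive Secret-Key Generation from Gaussian Identifiers: The Cost of Enrolling Before the Channel Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helper data for a physical identifier is published before the authentication channel is known. The compound model meets this uncertainty with one worst-case key, whose rate may be zero even when most states support long keys. This paper keeps one helper string but lets the verifier select the key after the decoder learns its state. We study the *regret*, the largest loss of key rate relative to knowing both channels at enrollment. The setting is i.i.d. Gaussian identifiers, finite state lists, generated keys, and weak secrecy.

For scalar identifiers, we determine the capacity region of all key rates, the storage rate, and the privacy-leakage rates. We also find the exact worst-case regret at every storage rate. It grows as $\frac12\ln\ln\Gamma$ in the largest signal-to-noise ratio $\Gamma$. For vector identifiers with $K$ decoder states, $\Omega$ decoder antennas, and no storage limit, the worst-case regret lies between $\frac\Omega2\ln K$ and $\frac\Omega2\ln(e(K+1))$. Finally, the doubly logarithmic law fails in dimension two: some lists of single-antenna states force regret at least $\frac1{10}\sqrt{\log_2\Gamma}-2$ nats on every code.

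**Index Terms.** Capacity region, channel uncertainty, helper data, key generation, minimax regret, PUFs.

## I. Introduction

Physical unclonable functions (PUFs) and biometric features allow a device or a person to be authenticated without carrying a stored key. At enrollment, an encoder measures the identifier, places a key in a private database, and publishes helper data. At authentication, a decoder combines a new measurement with the helper data to reconstruct the key. An eavesdropper (Eve) sees the helper data and a measurement of her own.

### A. Motivations

The channels used at authentication are generally unknown at enrollment. Yachongka and Chou [1] model them by finite lists of states and require one key to work for all states. For a scalar Gaussian identifier with noiseless enrollment, they prove that the weakest decoder and the strongest Eve determine the capacity region. A single unfavorable pair of states therefore makes the key rate zero in every state.

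This model commits to two things in advance: the helper data and the key. Only the first commitment is forced. The private database can hold several keys derived from one enrollment, and the verifier can select one when the quality of the reading is known. We ask how much key rate must be lost solely because the *helper data* is written first.

### B. Related Work

Key generation from correlated sources goes back to [2]. Privacy leakage and noisy enrollment were treated in [3], [4], and Gaussian models with known channels in [5], [6]. The compound models in [1], [7] use a key that does not depend on the decoder's state. Separate keys for several receivers, each served by its own message, appear in [8].

Adapting a rate to an unknown scalar gain by layering is the broadcast approach [9]. Tang, Liu, Spasojević, and Poor [10] applied it to key generation over fading channels. Their achievable rate for a pair of gains is, after a change of variables, the key rate in our Theorem 1. Converse bounds of the same layered form appear in [11] for degraded broadcast channels, and closely related Gaussian arguments appear in [12]. Theorem 1 is a source-model counterpart of this work that includes storage and privacy.

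Yoo, Liu, Shamai, and Tian [13] showed that a complex scalar fading channel with $K$ states loses at most $\ln K$ in expected capacity, and that this is tight. The lower bound in Theorem 3 uses their idea of widely separated gains. Its upper bound covers vector channels with no ordering.

Theorem 4 concerns decoding a function of a source from a projection in an unknown direction. For a related problem, Niesen and Whiting [14] proved limitations of lattice codes. The aligned-image bounds of [15] cover arbitrary codes but assume channel coefficients with bounded joint densities over time. Our states are fixed throughout the block.

### C. Main Challenges and Contributions

Helper data that makes one key decodable reveals information about the others. A converse must show that these costs accumulate, although one string could serve many states at once. Scalar states are ordered, and concavity of entropy power suffices.

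Directions in the plane are not ordered. At most two projections are independent, and the keys may be arbitrary functions of the source. We arrange the states as the leaves of a binary tree with separated scales. At each branching, the sharp Young inequality forces a fixed gain in a potential that is bounded in terms of the regret.

The contributions, all for Gaussian models, are as follows.

- For scalar identifiers, with noisy enrollment allowed, we find the capacity region (Theorem 1) and the exact worst-case regret (Theorem 2).
- For vector identifiers without a storage limit, we find the worst-case regret for $K$ states to within a constant per decoder antenna (Theorem 3).
- We prove that the worst-case regret in dimension two is exponentially larger than in dimension one as $\Gamma\to\infty$ (Theorem 4). We do not determine its exact order.

### D. Modeling Assumptions

As in [1], the identifier is i.i.d., Eve is passive, and secrecy is measured by a vanishing leakage rate. Unlike in [1], the decoder knows its own state at authentication. Eve's state is not measured. It is a threat level chosen by the verifier, and the guarantee also covers every channel degraded from that one. One key is used per enrollment, so the keys need not be mutually independent. Only the generated-secret model is treated.

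### E. Notation and Paper Organization

Rates are in nats unless stated otherwise. We write $x^+=\max\{x,0\}$ and use $\preceq$ for the positive semidefinite order. Derivatives of concave functions are right derivatives.

Section II defines the problem, Section III states the results, and Section IV concludes. The proofs are in the appendices.

## II. Problem Statement

The identifier has i.i.d. symbols $\mathbf X\sim\mathcal N(\mathbf 0,\mathbf I_M)$. The encoder, the decoder in state $k\in[1:K]$, and Eve in state $l\in[1:L]$ observe

$$
\tilde{\mathbf X}=\mathbf H_0\mathbf X+\mathbf N_0,\qquad
\mathbf Y_k=\mathbf H_k\mathbf X+\mathbf N_k,\qquad
\mathbf Z_l=\mathbf G_l\mathbf X+\mathbf N'_l .
$$

The noises are independent standard Gaussian vectors. Noiseless enrollment, $\tilde{\mathbf X}=\mathbf X$, is also allowed.

**Definition 1 (Strategy).** An encoder maps $\tilde{\mathbf X}^n$ to helper data $J\in\mathcal J$ and keys $S_{kl}\in\mathcal S_{kl}$, one for each pair $(k,l)$. For each pair, a decoder maps $(J,\mathbf Y_k^n)$ to $\hat S_{kl}$.

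**Definition 2 (Capacity region).** A tuple $((R_{kl}),R_J,(R_{L,l}))$ of nonnegative reals is achievable if some sequence of strategies satisfies, for every $(k,l)$,

$$
\begin{gathered}
\mathbb P\{\hat S_{kl}\ne S_{kl}\}\to0,\qquad
H(S_{kl})+o(n)\ge\ln|\mathcal S_{kl}|\ge nR_{kl}-o(n),\\
I(S_{kl};J,\mathbf Z_l^n)=o(n),\qquad
\ln|\mathcal J|\le nR_J+o(n),\\
I(\mathbf X^n;J|\mathbf Z_l^n)\le nR_{L,l}+o(n).
\end{gathered}
$$

The capacity region is the set of achievable tuples.

**Definition 3 (Regret).** Let $C_{kl}(R_J)$ be the key capacity at storage rate $R_J$ when $(k,l)$ is the only state pair. The regret of the lists is

$$
\Delta(R_J)=\inf\ \max_{k,l}\,\{C_{kl}(R_J)-R_{kl}\},
$$

where the infimum is over achievable tuples with storage rate $R_J$. The value $R_J=\infty$ means that storage is unconstrained.

## III. Main Results

### A. Scalar Identifiers

Let $M=1$. Let $g_0=\|\mathbf H_0\|^2>0$, with $g_0=\infty$ for noiseless enrollment. Scale the encoder's sufficient statistic for $X$ to $A\sim\mathcal N(0,1)$, and put

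$$
A_s=\sqrt s\,A+N,\qquad N\sim\mathcal N(0,1)\ \text{independent}.
$$

As a channel from the encoder, an observation of $X$ with power gain $g$ is equivalent to $A_s$ with $s=gg_0/(1+g+g_0)$. Let $\gamma_k$ and $\eta_l$ be these effective signal-to-noise ratios (SNRs) for the decoder and Eve. The identifier itself has effective SNR $g_0$.

Let $\mathcal E$ be the set of concave nondecreasing functions $E$ on $[0,\infty)$ with $1\le E(s)\le1+s$. For $E\in\mathcal E$, define

$$
T_\gamma(s)=E(\gamma)+(s-\gamma)E'(\gamma),\qquad
\phi(s)=\frac12\ln\frac{1+s}{E(s)} .
$$

Thus $T_\gamma$ is the right tangent at $\gamma$, and $\phi(\infty)=-\frac12\ln E'(\infty)$.

**Theorem 1 (Capacity region).** *For $M=1$, a tuple is achievable if and only if some $E\in\mathcal E$ satisfies, for all $k$ and $l$,*

$$
R_{kl}\le
\begin{cases}
\dfrac12\ln\dfrac{T_{\gamma_k}(\eta_l)}{E(\eta_l)},&\eta_l<\gamma_k,\\[2mm]
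0,&\eta_l\ge\gamma_k,
\end{cases}
\tag{1}
$$

$$
R_J\ge\phi(\infty),\qquad R_{L,l}\ge\phi(g_0)-\phi(\eta_l).
\tag{2}
$$

*Proof.* See Appendix B. Achievability hashes the layers of a successively refined quantizer. In the converse, $\frac12\ln E(s)$ is the limiting value of $\frac1nI(A^n;A_s^n|J)$. ∎

For one pair with $\eta\le\gamma$ and noiseless enrollment, the functions

$$
E(s)=\min\Big\{1+s,\ \frac{1+\gamma}{1+\alpha\gamma}(1+\alpha s)\Big\},\qquad 0<\alpha\le1,
$$

give the generated-secret region of [1, Th. 1]. The key capacity with known states is [5]

$$
C_{kl}(R_J)=\frac12\ln\Big(1+P\,\frac{(\gamma_k-\eta_l)^+}{1+\eta_l}\Big),\qquad P=1-e^{-2R_J}.
\tag{3}
$$

**Theorem 2 (Exact regret).** *Let $M=1$, $0<R_J\le\infty$, and $\Gamma>0$. The supremum of $\Delta(R_J)$ over all finite lists of effective SNRs with $\max_k\gamma_k\le\Gamma$ equals*

$$
\frac12\ln(1+w),\qquad\text{where } w>0 \text{ solves } we^{w}=P\Gamma/e .
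$$

*For fixed $R_J$, this is $\frac12\ln\ln\Gamma+o(1)$ as $\Gamma\to\infty$.*

*Proof.* See Appendix C. ∎

For finite $R_J$, the function $E$ used in the proof does not depend on the lists. One may therefore design for a fine grid, round the decoder's SNR down, and round Eve's up. A single helper string then serves every decoder SNR in $[0,\Gamma]$ against every SNR of Eve, with arbitrarily small additional loss.

### B. Vector Identifiers

For $M\ge2$ the states need not be ordered. The regret is nevertheless bounded in terms of the number of decoder states and antennas alone.

**Theorem 3 (Finitely many states).** *Suppose each of the $K$ decoder states has at most $\Omega$ antennas. For every $M$, every $L$, and all channel matrices, there is an achievable tuple with $R_J=R_{L,l}=\Omega/2$ and*

$$
R_{kl}\ge C_{kl}(\infty)-\frac\Omega2\ln\big(e(K+1)\big)\qquad\text{for all }k,l .
$$

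*Conversely, the supremum of $\Delta(\infty)$ over these models is at least $\frac\Omega2\ln K$.*

*Proof.* See Appendix D. Each state receives its own quantizer, coarse enough to need helper rate only $\Omega/(2K)$. ∎

In dimension one, Theorem 2 caps the regret at about $\frac12\ln\ln\Gamma$, however many states there are. The next theorem shows that no such cap holds in the plane.

**Theorem 4 (Unknown directions).** *Let $M=2$, with noiseless enrollment. Let $m\ge1$ be an integer and $\Gamma\ge2^{m(m+7)+2}$. There are lists of $2^m+2$ decoder states and two states of Eve, all with one antenna and power gain at most $\Gamma$, for which*

$$
\Delta(\infty)\ge\frac{3m}{8}\ln\frac43-\ln2 .
\tag{4}
$$

*Consequently, for every $\Gamma\ge1$, some finite lists of single-antenna states with power gains at most $\Gamma$ have*

$$
\Delta(\infty)\ge\frac1{10}\sqrt{\log_2\Gamma}-2 .
\tag{5}
$$

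*Proof.* See Appendix E. No linear or lattice structure is assumed of the code. ∎

Theorem 3 bounds the regret of these lists by $\frac m2\ln2+O(1)$, so their regret is $\Theta(m)$. Scalar lists with $\Gamma=2^{m(m+7)+2}$ have regret $O(\ln m)$.

### C. Numerical Examples

The table evaluates Theorem 2 in bits per symbol. The capacity columns give (3) at $\gamma=\Gamma$ and $\eta=0$. A single worst-case key loses all of this rate if the list also contains a decoder state with zero gain.

| $\Gamma$ | Capacity, $R_J=\infty$ | Regret, $R_J=\infty$ | Capacity, $R_J=0.5$ bit | Regret, $R_J=0.5$ bit |
|---|---|---|---|---|
| 20 dB | 3.33 | 0.93 | 2.84 | 0.83 |
| 40 dB | 6.64 | 1.44 | 6.14 | 1.38 |
| 60 dB | 9.97 | 1.76 | 9.47 | 1.72 |

Theorem 4 is an asymptotic separation. Its constants give no useful bound at these SNRs.

## IV. Concluding Remarks and Future Directions

For Gaussian identifiers, fixing the helper data in advance can cost far less than fixing the key. The worst-case cost is doubly logarithmic in the SNR for scalar identifiers, and logarithmic in the number of decoder states for vector identifiers. Unknown directions are provably more expensive than unknown gains.

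The main remaining question is the order of the worst-case regret in dimension two with arbitrarily many single-antenna states. It lies between (5) and the trivial bound $\frac12\ln(1+\Gamma)$. In particular, we have not decided whether a constant fraction of the key rate must be lost. Chosen keys and discrete identifiers are also left open.

## Appendix A: Preliminary Lemmas

Consider strategies satisfying Definition 2. Since $I(S_{kl};J,\mathbf Y_k^n)\le nI(\tilde{\mathbf X};\mathbf Y_k)+o(n)$, uniformity and Fano's inequality give $\ln|\mathcal S_{kl}|=O(n)$. Hence

$$
H(S_{kl}|J,\mathbf Y_k^n)=o(n),\qquad H(S_{kl}|J,\mathbf Z_l^n)\ge nR_{kl}-o(n).
\tag{6}
$$

**Lemma 1 (Concavity).** *If $W$ is finite-valued and $W-A^n-A_s^n$ is a Markov chain, then $E_W(s)=\exp\{\frac2nI(A^n;A_s^n|W)\}$ belongs to $\mathcal E$.*

*Proof.* Costa's theorem [16] states that $t\mapsto\exp\{\frac2nh(U+\sqrt tN^n)\}$ is concave for a random vector $U$ of finite variance independent of $N^n$. Apply it to $A^n$ given each value of $W$. The transformation $f(t)\mapsto sf(1/s)$ preserves concavity. Thus $E_W$ is a weighted geometric mean of positive concave functions and is concave. Monotonicity and the bounds follow from data processing. ∎

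**Lemma 2 (Quantizers).** *Let $1=\alpha_0\ge\alpha_1\ge\dots\ge\alpha_K>0$. There are finite-valued functions $Q_0,\dots,Q_K$ of $A^b$, with $Q_0$ constant and each a function of the next, such that for every $s\ge0$, as $b\to\infty$,*

$$
\frac1bI(A^b;A_s^b|Q_k)\to\frac12\ln(1+s\alpha_k),\qquad
\frac1bH(Q_k|A_s^b)\to f_k(s):=\frac12\ln\frac{s+1/\alpha_k}{1+s}.
$$

*Proof.* The Gaussian source is successively refinable [17]. Hence there are nested quantizers whose distortions tend to $\alpha_k$ and for which $H(Q_k)/b\to\frac12\ln(1/\alpha_k)$.

For the first limit, the upper bound follows from the distortion and the maximum-entropy property of the Gaussian. The lower bound follows from the conditional entropy power inequality and $h(A^b|Q_k)=h(A^b)-H(Q_k)$. The second limit follows from

$$
H(Q_k|A_s^b)=H(Q_k)-I(A^b;A_s^b)+I(A^b;A_s^b|Q_k).\qquad∎
$$

The next lemma collects Slepian–Wolf coding [18] and privacy amplification [19].

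**Lemma 3 (Hashing).** *Let $(Q^\nu,B^\nu)$ be i.i.d. with $Q$ finite-valued. Let $G$ be a uniformly random function on the alphabet of $Q^\nu$ with $\lceil e^{\nu r}\rceil$ values.*

1. *If $r>H(Q|B)$, then $Q^\nu$ can be recovered from $(G,G(Q^\nu),B^\nu)$ with vanishing error probability.*
2. *If $D$ is a function of $Q^\nu$ with at most $e^{\nu d+o(\nu)}$ values, chosen independently of $G$, then*
$$
H(G(Q^\nu)|B^\nu,D,G)\ge\nu\min\{r,H(Q|B)-d\}-o(\nu).
$$

We apply Lemma 3 to $\nu$ blocks of length $b$, so $n=\nu b$, and quote rates per source symbol. The sign $\approx$ hides errors that vanish when $\nu\to\infty$ and then $b\to\infty$. Only finitely many error probabilities and nonnegative entropy deficits occur. Markov's inequality therefore gives fixed hash functions that make all of them small.

## Appendix B: Proof of Theorem 1

### A. Achievability Proof

Fix $E\in\mathcal E$ with $\phi(\infty)<\infty$, and put $\alpha(s)=E'(s)/T_s(0)$. By concavity, $\alpha$ is nonincreasing with values in $(0,1]$, and

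$$
\frac{E'(s)}{E(s)}=\frac{\alpha(s)}{1+s\alpha(s)} .
$$

Order the states so that $0=\gamma_0\le\gamma_1\le\dots\le\gamma_K<\gamma_{K+1}=\infty$. Use Lemma 2 with $\alpha_0=1$ and $\alpha_k=\alpha(\gamma_k)$ for $k\ge1$.

Define a continuous function $\bar E$ by $\bar E(0)=1$ and $\bar E'/\bar E=\alpha_i/(1+s\alpha_i)$ on $[\gamma_i,\gamma_{i+1})$. Since $\alpha_i\ge\alpha(s)$ there, $\bar E/E$ is nondecreasing. Let $\bar\phi(s)=\frac12\ln((1+s)/\bar E(s))$ and $r_j=f_j(\gamma_j)-f_{j-1}(\gamma_j)$. Then

$$
\bar\phi(s)=\sum_{j\le i}r_j-f_i(s),\qquad \gamma_i\le s\le\gamma_{i+1}.
\tag{7}
$$

Indeed, both sides vanish at zero, are continuous at each $\gamma_i$, and have the same derivative.

**Encoding.** The helper data is $J=(J_1,\dots,J_K)$, where $J_j$ is a hash of $Q_j^\nu$ at a rate slightly above $r_j$. The function $f_j-f_{j-1}$ is nonincreasing, so Lemma 3 gives two properties:

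- (P1) If $s\ge\gamma_j$, then $Q_j^\nu$ is recoverable from $(Q_{j-1}^\nu,J_j,A_s^n)$.
- (P2) If $s\le\gamma_j$, then $\frac1nH(J_j|Q_{j-1}^\nu,A_s^n)\approx r_j$.

**Decoding.** By (P1), the decoder in state $k$ recovers $Q_1^\nu,\dots,Q_k^\nu$ in turn.

*Analysis of Storage and Privacy-Leakage Rates.* The storage rate is approximately $\sum_jr_j=\bar\phi(\infty)\le\phi(\infty)$. For $\gamma_i\le s<\gamma_{i+1}$, (P1) and (P2) give

$$
\tfrac1nH(J|A_s^n)\approx f_i(s)+\sum_{j>i}r_j=\bar\phi(\infty)-\bar\phi(s).
$$

Comparing with $s=0$ gives $\frac1nI(J;A_s^n)\approx\bar\phi(s)$ and $\frac1nI(J;A^n)\approx\bar\phi(\infty)$. Since $J-X^n-\mathbf Z_l^n$ is a Markov chain, the leakage rate is approximately

$$
\bar\phi(g_0)-\bar\phi(\eta_l)\le\phi(g_0)-\phi(\eta_l).
$$

*Analysis of Uniformity and Secrecy.* Let $\eta=\eta_l<\gamma_k$, and choose $i<k$ with $\gamma_i\le\eta<\gamma_{i+1}$. Let $S_{kl}$ be a hash of $Q_k^\nu$ at rate

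$$
R=f_k(\eta)-f_i(\eta)-\sum_{j=i+1}^kr_j
=\frac12\ln\frac{\bar E(\gamma_k)(1+\eta\alpha_k)}{\bar E(\eta)(1+\gamma_k\alpha_k)}
\ge\frac12\ln\frac{T_{\gamma_k}(\eta)}{E(\eta)} .
$$

The second equality uses (7). The inequality uses the monotonicity of $\bar E/E$ and the identity $T_{\gamma_k}(s)=T_{\gamma_k}(0)(1+s\alpha_k)$.

Apply Lemma 3 with side information $(Q_i,A_\eta^b)$ and $D=(J_{i+1},\dots,J_k)$. This gives

$$
\tfrac1nH(S_{kl}|J_1,\dots,J_k,A_\eta^n)\approx R .
$$

For $j>k$, both $S_{kl}$ and $(J_1,\dots,J_{j-1})$ are functions of $Q_{j-1}^\nu$. Hence (P2) gives

$$
\tfrac1nI(S_{kl};J_j|J_1,\dots,J_{j-1},A_\eta^n)\le\tfrac1n\big[H(J_j)-H(J_j|Q_{j-1}^\nu,A_\eta^n)\big]\approx0 .
$$

Thus $\frac1nH(S_{kl}|J,A_\eta^n)\approx R$, which proves both uniformity and secrecy.

### B. Converse Proof

The functions $E_J$ of Lemma 1 are 1-Lipschitz. Along a subsequence of blocklengths, they converge pointwise to some $E\in\mathcal E$, and $\frac1nI(J;A_s^n)\to\phi(s)$. The bounds (2) follow from

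$$
H(J)\ge I(J;A_s^n),\qquad I(X^n;J|\mathbf Z_l^n)=I(J;X^n)-I(J;A_{\eta_l}^n).
$$

When $g_0=\infty$, use $I(J;X^n)\ge I(J;A_s^n)$ and let $s\to\infty$.

Fix a pair $(k,l)$ and drop the indices. If $\eta\ge\gamma$, then (6) and data processing give $R=0$. Otherwise, define

$$
F(s)=E_J(s)\exp\{\tfrac2nH(S|J,A_s^n)\}=E_{(J,S)}(s)\exp\{\tfrac2nH(S|J)\}.
$$

The two expressions agree by the chain rule. The second shows that $F$ is concave. The first shows that $F\ge E_J$ and, by (6), that $F(\gamma)=E_J(\gamma)+o(1)$. For every $t>\gamma$, concavity therefore gives

$$
F(\eta)\le F(\gamma)-(\gamma-\eta)\frac{F(t)-F(\gamma)}{t-\gamma}
\le E(\gamma)-(\gamma-\eta)\frac{E(t)-E(\gamma)}{t-\gamma}+o(1).
$$

By (6), $F(\eta)\ge e^{2R}E(\eta)-o(1)$. Letting $n\to\infty$ and then $t\downarrow\gamma$ proves (1). ∎

## Appendix C: Proof of Theorem 2

For $E\in\mathcal E$, the intercept $\tau(s)=T_s(0)$ is nondecreasing and at least one. The derivative of $(E(s)-1)/s$ is $-(\tau(s)-1)/s^2$. Hence, if $\phi(\infty)\le R_J$,

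$$
\int_0^\infty\frac{\tau(s)-1}{s^2}\,ds=E'(0)-E'(\infty)\le P .
\tag{8}
$$

This is the analog of the power constraint in the broadcast approach [9]. For $0<x\le w$, put

$$
\tau_x(s)=\max\Big\{1,\frac{1+P\min\{s,\Gamma\}}{1+x}\Big\}.
$$

Integration by parts gives

$$
\int_0^\infty\frac{\tau_x(s)-1}{s^2}\,ds=\frac{P}{1+x}\ln\frac{P\Gamma}{x}.
\tag{9}
$$

The right side equals $P$ at $x=w$ and exceeds $P$ for $x<w$.

### A. Achievability Proof

Let $P<1$, and define $E(0)=1$ and

$$
E(s)=s\Big(1-P+\int_s^\infty\frac{\tau_w(t)}{t^2}\,dt\Big),\qquad s>0.
$$

Then $T_s(0)=\tau_w(s)$, and $E$ is concave because $\tau_w$ is nondecreasing. By (9), $E(s)=1+s$ near zero. Also $E'\ge E'(\infty)=1-P$. Thus $E\in\mathcal E$ and $\phi(\infty)=R_J$. For $\eta<\gamma\le\Gamma$,

$$
\frac{T_\gamma(\eta)}{E(\eta)}\ge\frac{\tau_w(\gamma)+(1-P)\eta}{1+\eta}
\ge\frac1{1+w}\cdot\frac{1+P\gamma+(1-P)\eta}{1+\eta}.
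$$

By Theorem 1 and (3), the regret is at most $\frac12\ln(1+w)$. Letting $P\uparrow1$ covers $R_J=\infty$.

### B. Converse Proof

Let Eve have zero gain, and take $\gamma_k=k\Gamma/K$. If a tuple has regret $\Delta$, Theorem 1 gives $\tau(\gamma_k)\ge e^{-2\Delta}(1+P\gamma_k)$. Since $\tau\ge1$ is nondecreasing,

$$
\tau(s)\ge\frac{1+P\min\{s,\Gamma\}}{e^{2\Delta}(1+\Gamma/K)}\qquad\text{for all }s.
$$

If the denominator were less than $1+w$, then $\tau\ge\tau_x$ for some $x<w$. This contradicts (8) and (9). Letting $K\to\infty$ proves the lower bound.

The asymptotic formula follows from $w\sim\ln\Gamma$. ∎

## Appendix D: Proof of Theorem 3

### A. Achievability Proof

Fix $k$. In canonical correlation coordinates, the channel from $\tilde{\mathbf X}$ to $\mathbf Y_k$ consists of at most $\Omega$ parallel scalar channels. Their inputs are independent standard Gaussian linear functions of $\tilde{\mathbf X}$.

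Quantize an input of SNR $s$ by Lemma 2, using one layer with $\alpha=K/(K+s)$. For this choice,

$$
\frac12\ln\frac{s+1/\alpha}{1+s}<\frac1{2K},\qquad 1+s\alpha<K+1 .
$$

Let $U_k$ collect the quantizer outputs for state $k$. For large $b$,

$$
H(U_k|\mathbf Y_k^b)<\frac{b\Omega}{2K},\qquad
I(\tilde{\mathbf X}^b;\mathbf Y_k^b|U_k)\le\frac{b\Omega}2\ln(K+1).
$$

Publish a hash of each $U_k^\nu$ at rate $\Omega/(2K)$. Decoder $k$ then recovers $U_k^\nu$. The total storage rate is $\Omega/2$, which also bounds the privacy leakage. By Lemma 3 with $D=J$, a further hash of $U_k^\nu$ is a valid key of rate

$$
R_{kl}=\Big(\frac1bH(U_k|\mathbf Z_l^b)-\frac\Omega2\Big)^+ .
$$

This rate and $C_{kl}(\infty)$ depend only on the laws of $(\tilde{\mathbf X},\mathbf Y_k)$ and $(\tilde{\mathbf X},\mathbf Z_l)$. We may therefore take $\mathbf Y_k-\tilde{\mathbf X}-\mathbf Z_l$ to be a Markov chain. Then

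$$
H(U_k|\mathbf Z_l^b)\ge I(U_k;\mathbf Y_k^b|\mathbf Z_l^b)
\ge bI(\tilde{\mathbf X};\mathbf Y_k|\mathbf Z_l)-I(\tilde{\mathbf X}^b;\mathbf Y_k^b|U_k).
$$

The standard bound $C_{kl}(\infty)\le I(\tilde{\mathbf X};\mathbf Y_k|\mathbf Z_l)$ [2] completes the proof.

### B. Converse Proof

Take $M=\Omega$, noiseless enrollment, zero gain at Eve, and $\mathbf H_k=t^{k/2}\mathbf I$ with $t>1$. This is a scalar model with blocklength $\Omega n$. A tuple with regret $\Delta$ thus yields $\tau(t^k)\ge e^{-2\Delta/\Omega}t^k$. Integrating over the intervals $[t^k,t^{k+1})$ in (8) gives

$$
1\ge K(1-1/t)\big(e^{-2\Delta/\Omega}-1/t\big).
$$

Letting $t\to\infty$ proves the claim. ∎

## Appendix E: Proof of Theorem 4

### A. A Splitting Inequality

Fix a sequence of strategies, and let $W$ be a function of the encoder's outputs. For $0\prec\Sigma\preceq\mathbf I$, let $O$ be a memoryless Gaussian observation of $\mathbf X$ with $\operatorname{Cov}(\mathbf X|O)=\Sigma$. Define

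$$
F_W(\Sigma)=\tfrac1nI(W;O^n).
$$

This does not depend on the choice of $O$. Indeed, the conditional mean of $\mathbf X$ is a sufficient statistic, and $\Sigma$ determines its joint law with $\mathbf X$.

Call a tuple $S$ of keys *decodable at $\Sigma$* if $H(S|J,O^n)=o(n)$. An observation with a smaller error covariance can simulate one with a larger error covariance. Hence decodability at $\Sigma$ implies decodability at every $\Sigma'\preceq\Sigma$.

For a vector $\mathbf v$ with $\Sigma+\mathbf v\mathbf v^\top\preceq\mathbf I$, define the potential

$$
\Psi(\Sigma,\mathbf v,S)=F_{(J,S)}(\Sigma)-F_{(J,S)}(\Sigma+\mathbf v\mathbf v^\top)+\tfrac12F_J(\Sigma).
$$

**Lemma 4 (Splitting).** *Suppose $\Sigma\succ0$ and $\Sigma+\mathbf v\mathbf v^\top+\mathbf d\mathbf d^\top\preceq\mathbf I$. Put*

$$
\mathbf v_\pm=(\mathbf v\pm\mathbf d)/\sqrt2,\qquad\Sigma_\pm=\Sigma+\mathbf v_\mp\mathbf v_\mp^\top .
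$$

*If $S_\pm$ is decodable at $\Sigma_\pm$, then, with $\lambda=\frac14\ln\frac{27}{16}$,*

$$
\Psi(\Sigma,\mathbf v,(S_+,S_-))\ge\tfrac12\big[\Psi(\Sigma_+,\mathbf v_+,S_+)+\Psi(\Sigma_-,\mathbf v_-,S_-)\big]-\lambda-o(1).
$$

*Proof.* Since $\mathbf v_+\mathbf v_+^\top+\mathbf v_-\mathbf v_-^\top=\mathbf v\mathbf v^\top+\mathbf d\mathbf d^\top$, we can write

$$
\mathbf X=O+\mathbf v_+B_++\mathbf v_-B_-+\mathbf N=O+\mathbf vB_0+\mathbf dB_1+\mathbf N .
$$

Here $O,B_+,B_-,\mathbf N$ are independent Gaussians, $B_\pm$ are standard, and $\mathbf N$ has covariance $\Sigma$. Also $B_0=(B_++B_-)/\sqrt2$ and $B_1=(B_+-B_-)/\sqrt2$. The observations $(O,B_+,B_-)$, $(O,B_\pm)$, and $(O,B_1)$ have error covariances $\Sigma$, $\Sigma_\pm$, and $\Sigma+\mathbf v\mathbf v^\top$, respectively.

We omit the superscript $n$ in the rest of this proof. Let $W=(J,S_+,S_-)$ and

$$
i=\tfrac1nI(W;B_+,B_-|O),\qquad i_\pm=\tfrac1nI(W;B_\pm|O),\qquad i_1=\tfrac1nI(W;B_1|O).
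$$

Then

$$
\begin{aligned}
\Psi(\Sigma,\mathbf v,(S_+,S_-))&=i-i_1+\tfrac12F_J(\Sigma),\\
\Psi(\Sigma_\pm,\mathbf v_\pm,S_\pm)&\le i_\pm+\tfrac12F_J(\Sigma_\pm).
\end{aligned}
\tag{10}
$$

We use the following entropy form of the sharp Young inequality [20]. If unit vectors $\mathbf u_1,\mathbf u_2,\mathbf u_3\in\mathbb R^2$ satisfy $\frac23\sum_j\mathbf u_j\mathbf u_j^\top=\mathbf I$, then

$$
h(\mathbf T)\le\tfrac23\sum_jh(\mathbf u_j^\top\mathbf T)
$$

for every random vector $\mathbf T\in\mathbb R^2$ with finite variance and entropy. The inequality extends to random $2\times n$ matrices: apply it to each column given the preceding columns, and use that conditioning reduces entropy.

Take $\mathbf u_1,\mathbf u_2$ at an angle of $60^\circ$ and $\mathbf u_3=\mathbf u_1-\mathbf u_2$. Define $\mathbf T$ by $\mathbf u_1^\top\mathbf T=B_+$ and $\mathbf u_2^\top\mathbf T=B_-$. Conditioning on $(W,O)$ gives

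$$
h(B_+,B_-|W,O)\le\tfrac23\big[h(B_+|W,O)+h(B_-|W,O)+h(\sqrt2B_1|W,O)\big]+n\ln\tfrac{\sqrt3}2 .
$$

After subtracting the Gaussian entropies, this reads $i_++i_-+i_1\le\frac32i+\lambda$. Equivalently,

$$
i-i_1\ge\tfrac12(i_++i_-)-\tfrac12(i-i_+-i_-)-\lambda .
\tag{11}
$$

It remains to bound $i-i_+-i_-$. For either choice of sign,

$$
\begin{aligned}
n(i-i_+-i_-)&\overset{(a)}=I(B_+;B_-|W,O)\\
&\le I(B_+,S_+;B_-,S_-|J,O)\\
&\overset{(b)}\le I(B_+;B_-|J,O)+o(n)\\
&\overset{(c)}\le I(J;B_\mp|O,B_\pm)+o(n)\\
&=n\big[F_J(\Sigma)-F_J(\Sigma_\pm)\big]+o(n).
\end{aligned}
$$

Steps (a) and (c) use the independence of $B_+$ and $B_-$ given $O$. Step (b) uses $H(S_\pm|J,O,B_\pm)=o(n)$. Average over the two signs, substitute into (11), and apply (10). ∎

### B. Construction of the States

Put $\sigma^2=1/(1+\Gamma)$ and $a=2^{(m+7)/2}$, so that $a\ge8m$. Label a binary tree of depth $m$ by triples $(\Sigma,\mathbf v,\mathbf z)$. The root has label $(\sigma^2\mathbf I,\sigma\mathbf e_1,\sigma\mathbf e_2)$. The two children of a node at depth $j$ have

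$$
\mathbf v_{j+1}=\frac{\mathbf v_j\pm a\mathbf z_j}{\sqrt2},\qquad
\mathbf z_{j+1}=\frac{\mathbf v_j\mp a\mathbf z_j}{\sqrt2},\qquad
\Sigma_{j+1}=\Sigma_j+\mathbf z_{j+1}\mathbf z_{j+1}^\top .
\tag{12}
$$

This is the splitting of Lemma 4 with $\mathbf d=a\mathbf z_j$.

**Lemma 5.** *Every node satisfies $\Sigma+\mathbf v\mathbf v^\top\preceq\mathbf I$. Every leaf satisfies $\mathbf v^\top\Sigma^{-1}\mathbf v\ge2^{m-3}$.*

*Proof.* Fix a path from the root to a leaf. By (12), $\|\mathbf v_j\|^2+\|\mathbf z_j\|^2\le2\sigma^2a^{2j}$. Hence the trace of $\Sigma_j+\mathbf v_j\mathbf v_j^\top$ is at most $4\sigma^2a^{2m}$. This is at most one by the assumption on $\Gamma$.

For the second claim, let $\boldsymbol\theta$ be a unit vector orthogonal to $\mathbf z_m$. Put $p_j=\boldsymbol\theta^\top\mathbf v_j$, $q_j=\boldsymbol\theta^\top\mathbf z_j$, and $t_j=q_j/p_j$. The recursion (12) is invertible, so $\mathbf v_m$ and $\mathbf z_m$ are linearly independent. Thus $p_m\ne0$ and $t_m=0$. Running (12) backward gives

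$$
p_{j-1}=\frac{1+t_j}{\sqrt2}\,p_j,\qquad t_{j-1}=\pm\frac{1-t_j}{a(1+t_j)} .
$$

By induction, $p_j\ne0$ and $|t_j|\le2/a\le1/(4m)$ for all $j$. Every product of at most $m$ factors $(1+t_j)^2$ therefore lies in $[\frac12,2]$. Since $p_0^2+q_0^2=\sigma^2$, we also have $\sigma^2/2\le p_0^2\le\sigma^2$. Consequently,

$$
2^{j-2}\sigma^2\le p_j^2\le2^{j+1}\sigma^2,
$$

and

$$
\boldsymbol\theta^\top\Sigma_m\boldsymbol\theta=\sigma^2+\sum_{j=1}^mq_j^2\le\sigma^2\big(1+2^{m+4}/a^2\big)\le2\sigma^2 .
$$

The Cauchy–Schwarz inequality gives

$$
\mathbf v_m^\top\Sigma_m^{-1}\mathbf v_m\ge\frac{p_m^2}{\boldsymbol\theta^\top\Sigma_m\boldsymbol\theta}\ge2^{m-3}.\qquad∎
$$

To each leaf, assign the decoder state $Y_{\mathbf h}=\mathbf h^\top\mathbf X+N$, where

$$
\mathbf h=\frac{\Sigma^{-1}\mathbf v}{\sqrt{1+\mathbf v^\top\Sigma^{-1}\mathbf v}},
\qquad\text{so that}\qquad
\Sigma^{-1}=(\Sigma+\mathbf v\mathbf v^\top)^{-1}+\mathbf h\mathbf h^\top .
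\tag{13}
$$

By Lemma 5 and $\Sigma\succeq\sigma^2\mathbf I$,

$$
\mathbf I+\mathbf h\mathbf h^\top\preceq\Sigma^{-1}\preceq(1+\Gamma)\mathbf I .
\tag{14}
$$

In particular, $\|\mathbf h\|^2\le\Gamma$. Add two further decoder states, $Y_{(j)}=\sqrt\Gamma X_j+N_j$ for $j=1,2$, where $X_1,X_2$ are the coordinates of $\mathbf X$. Eve's first state has zero gain. Her second state has the same channel as $Y_{(1)}$.

### C. Analysis of the Regret

Consider an achievable tuple with regret $\Delta$. At each leaf, take the key for that decoder state and Eve's first state. At each node, let $S$ be the tuple of keys at the leaves descending from it.

By (6), a leaf's key is decodable at $(\mathbf I+\mathbf h\mathbf h^\top)^{-1}$. By (14), it is decodable at the leaf's matrix $\Sigma$, and hence at the smaller matrices of all its ancestors. Lemma 4 therefore applies at every internal node. The tree does not depend on $n$, so

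$$
\Psi_{\rm root}\ge2^{-m}\sum_{\rm leaves}\Psi_{\rm leaf}-m\lambda-o(1).
\tag{15}
$$

*Bound at a Leaf.* Let $W=(J,S)$. With zero gain at Eve, the key capacity is $I(\mathbf X;Y_{\mathbf h})$. By (6),

$$
I(W;Y_{\mathbf h}^n)\ge I(S;Y_{\mathbf h}^n|J)\ge nI(\mathbf X;Y_{\mathbf h})-n\Delta-o(n).
$$

Hence $I(\mathbf X^n;Y_{\mathbf h}^n|W)\le n\Delta+o(n)$.

Let $O$ have error covariance $\Sigma+\mathbf v\mathbf v^\top$ and be independent of $Y_{\mathbf h}$ given $\mathbf X$. By (13), the pair $(O,Y_{\mathbf h})$ has error covariance $\Sigma$. Thus

$$
\begin{aligned}
\Psi_{\rm leaf}&\ge\tfrac1nI(W;Y_{\mathbf h}^n|O^n)\\
&\ge I(\mathbf X;Y_{\mathbf h}|O)-\tfrac1nI(\mathbf X^n;Y_{\mathbf h}^n|W)\\
&\ge\tfrac12\ln(1+\mathbf v^\top\Sigma^{-1}\mathbf v)-\Delta-o(1)\\
&\ge\tfrac{m-3}2\ln2-\Delta-o(1).
\end{aligned}
\tag{16}
$$

*Bound at the Root.* By data processing, the difference of the first two terms of $\Psi_{\rm root}$ is at most $\frac12\ln(1+\mathbf v_0^\top\Sigma_0^{-1}\mathbf v_0)=\frac12\ln2$.

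For the third term, use the key of $Y_{(1)}$ against Eve's first state and the key of $Y_{(2)}$ against her second state. Both pairs have key capacity $\frac12\ln(1+\Gamma)$. By (6) and data processing, each of

$$
\tfrac1nI(\mathbf X^n;Y_{(1)}^n|J)\qquad\text{and}\qquad\tfrac1nI(\mathbf X^n;Y_{(2)}^n|J,Y_{(1)}^n)
$$

is at least $\frac12\ln(1+\Gamma)-\Delta-o(1)$. The pair $(Y_{(1)},Y_{(2)})$ has error covariance $\sigma^2\mathbf I$, so

$$
F_J(\sigma^2\mathbf I)=\ln(1+\Gamma)-\tfrac1nI(\mathbf X^n;Y_{(1)}^n,Y_{(2)}^n|J)\le2\Delta+o(1).
$$

Therefore

$$
\Psi_{\rm root}\le\tfrac12\ln2+\Delta+o(1).
\tag{17}
$$

Combining (15)–(17) and letting $n\to\infty$ gives

$$
2\Delta\ge m\big(\tfrac12\ln2-\lambda\big)-2\ln2=\tfrac{3m}4\ln\tfrac43-2\ln2,
$$

which is (4).

For (5), take $m=\lfloor\sqrt{\log_2\Gamma}\rfloor-4$. If $m\ge1$, then $m(m+7)+2\le(m+4)^2\le\log_2\Gamma$, and (4) implies (5) because $\frac38\ln\frac43>\frac1{10}$. If $m<1$, the right side of (5) is negative. ∎
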